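# The Worst-Case Cost of Static Substitution in Joint Stocking and Product Offer Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable models for joint stocking and product offer decisions often rely on static substitution: the offer sets are fixed in advance and a customer whose choice is sold out is lost. We determine how much expected profit, net of stocking costs, such a model can forgo relative to the best policy that adapts the offer set after every customer. Suppose that arrivals are Poisson, prices and choice probabilities do not vary over time, and every product has a relative margin of at least $\delta$. Under every choice model, a single offer set with newsvendor stocking quantities earns at least an explicit fraction $\alpha(\delta)$ of the optimal adaptive profit. For every $\delta$, this fraction is the best possible, already for a mixture of two multinomial logit models. It is about $0.44$ at $\delta=0.5$ and $0.77$ at $\delta=0.9$, and it is asymptotic to $\delta\ln(1/\delta)/\ln\ln(1/\delta)$ as $\delta\to0$. Under a single multinomial logit model, the worst-case fraction has the much larger order $1/(1+\ln(1/\delta))$. When the number of customers has any increasing failure rate distribution, a fraction $\delta/8$ is guaranteed under every choice model, and no fraction above $\delta$ can be guaranteed.

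**Keywords:** Assortment planning; static substitution; stockouts; newsvendor; adaptivity gap.

---

A retailer that stocks substitutable products for one season faces a high dimensional control problem. Customers move to other products when their favorite sells out, and the retailer can steer them by changing the display. The models of van Ryzin and Mahajan (1999) and Topaloglu (2013) set both effects aside. The first offers one set of products throughout the season, and the second divides the season among several sets in advance. In both, a customer who picks a sold out product leaves. This assumption, called static substitution, reduces the stocking decisions to separate newsvendor problems.

We ask how much profit the assumption can cost. The difficulty is that profit is the difference of two quantities that may nearly cancel. A plan that collects 99% of the optimal revenue can lose money, and the usual deterministic upper bound can be positive when no policy makes a profit. Known revenue guarantees therefore do not answer the question.

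For Poisson arrivals and a single offer set, we answer it exactly. Let $p_i$ and $c_i$ be the unit revenue and cost of product $i$, and suppose that all relative margins $1-c_i/p_i$ are at least $\delta\in(0,1)$. Let $u>0$ solve $(1+u)e^{-u}=\delta$, and define

$$
\theta(\delta)=\frac{u}{(1+u)\ln(1+u)},\qquad \alpha(\delta)=\theta(\delta)\,\frac{\delta\ln(1/\delta)}{1-\delta}. \tag{1}
$$

The worst-case ratio of the best static profit with one offer set to the optimal adaptive profit equals $\alpha(\delta)$. The worst case is taken over all choice models, arrival rates, prices and numbers of products. Some rounded values follow.

| $\delta$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|---|
| $\alpha(\delta)$ | 0.13 | 0.26 | 0.44 | 0.63 | 0.77 | 0.93 |

Our starting point is a device in Topaloglu (2013), who approximates the profit of a product by a hockey stick function of its demand. There, the function is a surrogate for a normal approximation of the static model. We show that if its kink is placed at the demand where the first unit breaks even, then a multiple of the resulting program bounds the profit of every adaptive policy.

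Our contributions are the following. 1) We prove the guarantee $\alpha(\delta)$ with no assumption on the choice model. Under substitutable choice, a set that achieves it comes from one assortment problem with fixed costs. 2) We show that $\alpha(\delta)$ is tight for every $\delta$, and that dividing the season among several sets improves the worst case only by a factor $1+o(1)$ as $\delta\to0$. 3) We show that the worst-case ratio under the multinomial logit model has order $1/(1+\ln(1/\delta))$, whereas two logit segments already produce the general worst case. 4) We determine the worst-case ratio within a factor of eight when the number of customers has an increasing failure rate.

After reviewing earlier work in Section 1, we define the models in Section 2 and derive a profit identity in Section 3. Sections 4 and 5 establish the guarantee and its tightness. Section 6 treats the multinomial logit model, Section 7 treats other arrival distributions and Section 8 lists open questions.

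## 1 Literature Review

Static substitution is studied by van Ryzin and Mahajan (1999) for products with a common relative margin, and by Topaloglu (2013) for arbitrary margins. Mahajan and van Ryzin (2001) analyze dynamic substitution, where customers choose among the products in stock. Zhang and Cooper (2005) study the adaptive control of offer sets with given inventories. Under a locational choice model, Gaur and Honhon (2006) use the static profit as a lower bound on the profit under dynamic substitution and assess the gap numerically.

With stocking costs in the objective, the general guarantees that we know of are additive. Liang, Jasin and Uichanco (2021) obtain asymptotically optimal stocking quantities under the multinomial logit model. Zhang, Ma and Topaloglu (2025) obtain an optimality gap of order $\sqrt{nT}$ for $n$ products and $T$ periods under general choice. Such gaps can exceed the optimal profit when there are many slow moving products.

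Multiplicative guarantees are available for revenue. With given inventories and stationary demand, Ma, Simchi-Levi and Zhao (2021) show that a static calendar of offer sets earns a fraction $1-1/e$ of the optimal revenue. Aouad, Levi and Segev (2018) and Sun, Udwani and Shen (2024) choose inventories subject to a capacity under the multinomial logit model. The closest work is Feldman, Huang and Zhang (2026). Under substitutable choice, they reduce the capacitated revenue problem to a static assortment problem, with factors $0.486$ for Poisson arrivals and $0.4328$ for increasing failure rates, even against adaptive policies. None of these four papers subtracts stocking costs. To our knowledge, ours is the first multiplicative guarantee for profit against adaptive policies under general choice models.

Our profit identity can be read as an affine value function approximation with time dependent bid prices, as in Adelman (2007) and Zhang and Adelman (2009). Prices with a similar exponential form appear in the prophet secretary analysis of Ehsani, Hajiaghayi, Kesselheim and Singla (2018). We choose the decay rate so that the initial bid price equals the stocking cost, which makes that cost cancel exactly. One step in Appendix A.1 is the known dispersive ordering of gamma distributions; see Saunders and Moran (1978) and Lewis and Thompson (1981). We include its short proof.

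## 2 Problem Formulation

There are $n$ products with $p_i>c_i>0$. We write $\delta_i=1-c_i/p_i$ for the relative margin, which is also the newsvendor critical fractile, and set $L_i=\ln(1/\delta_i)$. Throughout, $\delta_i\ge\delta$ for all $i$ and $L=\ln(1/\delta)$. Stock is bought once, at time zero. Except in Section 7, customers arrive over $[0,1]$ as a Poisson process with rate $\lambda$.

A customer who is offered $S\subseteq\{1,\dots,n\}$ chooses product $i$ with probability $P_i(S)$, independently of the arrival process and earlier events. She leaves with the remaining probability $P_0(S)$. We require only that $P_i(S)=0$ for products $i\notin S$.

Let $F_k(d)=\mathbb P\{\mathsf{Pois}(d)\le k\}$. Against Poisson demand with mean $d$, unit number $k+1$ of product $i$ contributes $p_i(\delta_i-F_k(d))$ to the expected profit. These contributions decrease in $k$, so the optimal newsvendor profit is the nondecreasing function

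$$
G_i(d)=p_i\sum_{k\ge0}[\delta_i-F_k(d)]^+. \tag{2}
$$

It is positive exactly when $d>L_i$. The optimal profits with a fixed set and with time shared sets are

$$
Z^F=\max_S\sum_{i=1}^nG_i(\lambda P_i(S)),\qquad Z^T=\max_y\sum_{i=1}^nG_i\Big(\sum_S\lambda P_i(S)\,y(S)\Big), \tag{3}
$$

where the durations $y(S)\ge0$ sum to one. These are the models of van Ryzin and Mahajan (1999) and Topaloglu (2013), stated for Poisson demand and a general choice model.

An *adaptive policy* picks stocking quantities $x\in\mathbb Z_+^n$ and then selects a set for each customer, using the current time, the history and possibly randomization. A customer who chooses a sold out product is lost. We let $Z^A$ be the optimal expected profit over these policies. We let $Z^D$ be the optimal expected profit under dynamic substitution, where the offered set always consists of the products in stock. Then $Z^F\le Z^T\le Z^A$ and $Z^D\le Z^A$.

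A choice model is *substitutable* if $P_i(S')\ge P_i(S)$ whenever $i\in S'\subseteq S$. All random utility models have this property. Under such a model, suppose that we stock the newsvendor quantities for $S$ and display whatever is in stock. While product $i$ lasts, each customer buys it with conditional probability at least $P_i(S)$, so its sales are stochastically at least its static sales. Thus, for substitutable models, our lower bounds also hold when the static solution is used in a store where customers do substitute.

## 3 Profit Identity

Fix an adaptive policy and let $\Pi_i$ be its expected profit from product $i$. Let $N$ be the number of customers, $S_k$ the set offered to customer $k$ and $X_{ik}$ the stock of product $i$ just before she arrives. The final stock is $X_{i,N+1}$. We state the next lemma for any $N$ with finite mean, since we use it again in Section 7.

**Lemma 1** *Let $\ell>0$ satisfy $\mathbb E\{(1-\ell)^N\}=\delta_i$, and suppose that $\ell\le1$ or that $N$ is Poisson. Then, even if the policy learns $N$ after choosing $x$,*

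$$
\Pi_i=p_i\,\mathbb E\Big\{\sum_{k=1}^N(1-\ell)^{N-k}\big[P_i(S_k)\,\mathbf 1(X_{ik}\ge1)-\ell X_{ik}\big]\Big\}. \tag{4}
$$

*Proof.* With the convention $0^0=1$, telescoping gives

$$
(1-\ell)^Nx_i-X_{i,N+1}=\sum_{k=1}^N(1-\ell)^{N-k}\big[(X_{ik}-X_{i,k+1})-\ell X_{ik}\big].
$$

The left side has expectation $\delta_ix_i-\mathbb E\{X_{i,N+1}\}=\Pi_i/p_i$. Given $N$ and the history up to the selection of $S_k$, the sale $X_{ik}-X_{i,k+1}$ has expectation $P_i(S_k)\mathbf 1(X_{ik}\ge1)$. The assumptions on $\ell$ and $N$ make the sum absolutely integrable. □

Return to Poisson arrivals and policies that do not see the future, and take $\ell=L_i/\lambda$. If customer $k$ arrives at time $t$, then $N-k$ is conditionally Poisson with mean $\lambda(1-t)$. Hence $(1-\ell)^{N-k}$ has conditional expectation $e^{-L_i(1-t)}$. Let $X_i(t)$ be the stock just before time $t$ and $S(t)$ the set that a customer arriving at $t$ would be offered. Since arrivals have rate $\lambda$, (4) becomes

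$$
\Pi_i=p_i\int_0^1e^{-L_i(1-t)}\,\mathbb E\big\{\lambda P_i(S(t))\,\mathbf 1(X_i(t)\ge1)-L_iX_i(t)\big\}\,dt. \tag{5}
$$

The expression in braces is zero when $X_i(t)=0$ and at most $\lambda P_i(S(t))-L_i$ otherwise. Using $p_ie^{-L_i}=p_i-c_i$, we obtain

$$
\Pi_i\le(p_i-c_i)\int_0^1e^{L_it}\,\mathbb E\big\{[\lambda P_i(S(t))-L_i]^+\big\}\,dt. \tag{6}
$$

The right side has no negative terms and depends on the policy only through its offer sets.

## 4 Performance Guarantee

The next proposition compares the hockey stick function in (6) with the newsvendor profit. Its proof is in Appendix A.1.

**Proposition 2** *The function $\theta$ is increasing, and for all $d\ge0$,*

$$
\theta(\delta_i)\,(p_i-c_i)\,[d-L_i]^+\le G_i(d)\le(p_i-c_i)\,[d-L_i]^+.
$$

*The first inequality is an equality when $(1+d)e^{-d}=\delta_i$.*

This leads us to the deterministic problem

$$
Z^C=\max_S\sum_{i=1}^n(p_i-c_i)\,[\lambda P_i(S)-L_i]^+. \tag{7}
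$$

**Theorem 3** *Suppose that arrivals are Poisson and all relative margins are at least $\delta$. Under every choice model,*

$$
Z^F\ge\theta(\delta)\,Z^C\ge\alpha(\delta)\,Z^A.
$$

*Moreover, if a set $S$ attains at least a fraction $\gamma$ of the optimal value of (7), then $\sum_iG_i(\lambda P_i(S))\ge\gamma\,\alpha(\delta)\,Z^A$.*

*Proof.* We sum (6) over the products and use $L_i\le L$. Every realization of $S(t)$ is feasible for (7), so every adaptive policy satisfies

$$
\sum_{i=1}^n\Pi_i\le Z^C\int_0^1e^{Lt}\,dt=\frac{1-\delta}{\delta L}\,Z^C.
$$

By (1), this gives $\theta(\delta)Z^C\ge\alpha(\delta)Z^A$. By Proposition 2, the static profit of any set is at least $\theta(\delta)$ times its objective value in (7). The remaining claims follow. □

Two variations need no change in the argument. The offer sets may be restricted to any family, such as one given by shelf space, provided that the restriction applies to all three problems. Also, by summing over a subset $B$ of the products only, we get

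$$
\sum_{i\in B}\Pi_i\le Z^F/\alpha(\delta')\quad\text{whenever }\delta_i\ge\delta'\text{ for all }i\in B. \tag{8}
$$

Under a substitutable model, removing the products with $\lambda P_i(S)<L_i$ from $S$ does not hurt the others. Problem (7) then has the same value as

$$
\max_S\sum_{i\in S}\big\{(p_i-c_i)\,\lambda P_i(S)-(p_i-c_i)\,L_i\big\},
$$

and any set does at least as well in (7) as in this problem. This is an assortment problem with a fixed cost of $(p_i-c_i)\ln(1/\delta_i)$ for offering product $i$. Any $\gamma$-approximation for it therefore gives a $\gamma\,\alpha(\delta)$-approximation for both $Z^A$ and $Z^D$. Kunnumkal and Martínez-de-Albéniz (2019) discuss algorithms for the fixed cost problem under logit choice.

## 5 Tightness of the Guarantee

The proof of Theorem 3 indicates what a bad instance looks like. Many products should sit at break-even demand, while a small stream of flexible customers goes to one product at a time.

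**Theorem 4** *Fix $\delta\in(0,1)$. Over the instances with Poisson arrivals, all relative margins equal to $\delta$, $Z^D>0$ and choices following a mixture of two multinomial logit models,*

$$
\inf\frac{Z^F}{Z^A}=\inf\frac{Z^F}{Z^D}=\alpha(\delta).
$$

*With $Z^T$ in place of $Z^F$, both infima lie between $\alpha(\delta)$ and $(1+o(1))\,\alpha(\delta)$ as $\delta\to0$.*

*Proof.* The lower bounds follow from Theorem 3. Since $Z^D\le Z^A$, it suffices to prove the upper bounds for $Z^D$. Set $p_i=1$ and $c_i=1-\delta$. Let $u$ be as in (1), and let $R=u-L=\ln(1+u)$.

We first use a ranking based model. Each product has loyal customers, who arrive at rate $L$ and consider no other product. Flexible customers arrive at rate $R$ and buy the offered product with the smallest index. Thus

$$
\lambda P_i(S)=L\,\mathbf 1(i\in S)+R\,\mathbf 1(i=\min S). \tag{9}
$$

In any nonempty set, one product has demand $u$ and the others have demand $L$. Proposition 2 gives $Z^F=\delta\,\theta(\delta)R$.

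Now stock one unit of each product and display whatever is in stock. By (5) and (9), the expected profit is

$$
R\int_0^1e^{-L(1-t)}\,\mathbb P\{S(t)\ne\varnothing\}\,dt.
$$

The number of products that receive no loyal customer is binomial with parameters $n$ and $\delta$. Some stock remains at the end whenever this number exceeds the number of flexible customers, which has probability tending to one as $n\to\infty$. The profit therefore tends to $R(1-\delta)/L$, and $\limsup_n Z^F/Z^D\le\alpha(\delta)$.

Next, consider any durations $y$. Let $b_i$ be the total duration of the sets with smallest index $i$, and let $B_i=\sum_{j>i}b_j$. Product $i$ is withheld for a duration of at least $B_i$, so its mean demand satisfies

$$
d_i\le L(1-B_i)+Rb_i\le u.
$$

If the profit is positive, let $i$ be the smallest index with $d_i>L$. Then $B_i<R/L$. Product $i$ earns at most $Z^F$, and by Proposition 2 the later products together earn at most $\delta RB_i$. Hence

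$$
Z^T\le\Big(1+\frac{R}{\theta(\delta)L}\Big)Z^F.
$$

As $\delta\to0$, we have $u\sim L$, so $R/(\theta(\delta)L)\sim(\ln L)^2/L\to0$.

Finally, fix $n$ and take two logit segments. The first arrives at rate $LM$, with preference weight $M$ for leaving and weight one for each product. The second arrives at rate $R$, with weight one for leaving and weight $M^{n+1-i}$ for product $i$. As $M\to\infty$, the finitely many rates $\lambda P_i(S)$ converge to (9). The values $Z^F$ and $Z^T$ are continuous in these rates. So is the profit of the policy above, whose stock is a finite Markov chain with these transition rates. The upper bounds carry over. □

The loss here can be a real loss, and not only an underestimate of profit. Under (9), stocking one unit of product 1 and nothing else is an optimal solution for $Z^F$. It still earns only $Z^F$ when customers are allowed to substitute.

## 6 Multinomial Logit Model

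We now take $P_i(S)=v_i/(v_0+\sum_{j\in S}v_j)$ for $i\in S$, with positive weights. The next theorem shows that static substitution is far less costly under this model when margins are thin.

**Theorem 5** *There is an absolute constant $C$ such that every multinomial logit instance with Poisson arrivals and relative margins at least $\delta$ satisfies*

$$
Z^F\ge\frac{Z^A}{C\,(1+\ln(1/\delta))}.
$$

*For every $\delta$, the infimum of $Z^T/Z^D$ over such instances is at most $(1-\delta)/\ln(1/\delta)$.*

Since $(1-\delta)/L\le2/(1+L)$, the two bounds have the same order. Our constant $C$ is large, so Theorem 3 gives the better numerical guarantee at moderate margins. We prove the first claim here and the second in Appendix A.2.

Let $\mu_i=\lambda P_i(\{i\})$ be the demand for product $i$ when it is offered alone, and let $m_i=\mu_i-L_i$ be its slack above break-even. The only property of the logit model that we use is

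$$
\lambda P_i(S)\le\mu_i\Big(1-\sum_{j\in S\setminus\{i\}}P_j(S)\Big),\quad\text{with equality when }i\in S. \tag{10}
$$

This follows by direct substitution. It gives the following lower bound on $Z^F$.

**Lemma 6** *For all $\sigma\in(0,1)$ and $z\in[0,1]^n$,*

$$
\sum_{i=1}^nz_i\,G_i((1-\sigma)\mu_i)\le\Big(1+\frac{2}{\sigma\lambda}\sum_{i=1}^nz_i\mu_i\Big)Z^F.
$$

*Proof.* Both sides are affine in $z$, so we may assume that $z$ is the indicator of a set. Split this set into singletons, and keep merging two groups as long as their combined sum of $\mu_i$ is at most $\sigma\lambda$. At the end, at most one group has a sum of $\sigma\lambda/2$ or less. There are thus at most $1+2\sum_iz_i\mu_i/(\sigma\lambda)$ groups.

Each group $S$ is a singleton or has a sum of at most $\sigma\lambda$. Since $P_j(S)\le\mu_j/\lambda$, (10) gives $\lambda P_i(S)\ge(1-\sigma)\mu_i$ for $i\in S$. Each group therefore contributes at most $Z^F$ to the left side. □

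To bound the profit of an adaptive policy, we construct its sales process from independent Poisson clocks. Product $i$ has a clock with rate $\mu_i$, and the option of leaving has a clock with rate $\mu_0=\lambda$. Using an independent uniform mark, we retain a ring of clock $i$ at time $t$ with probability $\lambda P_i(S(t))/\mu_i$. A retained ring is a customer who chooses option $i$, and the policy sees only retained rings. All intensities agree with those of the original system, so the law of the sales process is unchanged. Let $s_i\le\min\{x_i,\mu_i\}$ be the expected sales of product $i$.

**Lemma 7** *Suppose that $\Pi_i>0$. Then the following statements hold.*

*(a) We have $m_i>0$, $\Pi_i\le Z^F$ and $\Pi_i\le(p_i-c_i)s_i$.*

*(b) For $t\in[0,1]$, we have $\mathbb E\{X_i(t)\}\le x_i\,e^{m_i-\mu_it}$.*

*(c) If $m_i\le\frac12\ln\mu_i$, then $x_i=1$ and $\Pi_i\le2\,G_i(L_i+m_i/2)$.*

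*Proof.* Sales cannot exceed the number of rings, so

$$
\Pi_i\le p_i\sum_{k=0}^{x_i-1}(\delta_i-F_k(\mu_i))\le G_i(\mu_i)\le Z^F. \tag{11}
$$

Together with $s_i\le x_i$, this gives (a).

A positive profit means that $\mathbb E\{X_i(1)\}<\delta_ix_i$. Independently of the past, clock $i$ is silent after time $t$ with probability $e^{-\mu_i(1-t)}$. Hence $\mathbb E\{X_i(1)\}\ge e^{-\mu_i(1-t)}\mathbb E\{X_i(t)\}$, which gives (b).

For (c), we have $F_1(\mu_i)=\delta_ie^{-m_i}(1+\mu_i)\ge\delta_i(1+\mu_i)/\sqrt{\mu_i}\ge2\delta_i$. The sum in (11) is then negative for $x_i\ge2$. Thus $x_i=1$, and

$$
\Pi_i\le p_i\delta_i(1-e^{-m_i})\le2p_i\delta_i(1-e^{-m_i/2})\le2\,G_i(L_i+m_i/2).\qquad\square
$$

The main obstacle is that an adaptive policy can protect a slow selling product by hiding its competitors. The third part of the proof below shows that it cannot do so for many products at once.

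*Proof of the first claim in Theorem 5.* Fix a policy. We ignore the products with $\Pi_i\le0$ and divide the others into three kinds.

**Products with $\mu_i<4$.** These have $L_i<4$, so (8) bounds their total profit by $Z^F/\alpha(e^{-4})$.

**Products with $\mu_i\ge4$ and $m_i>\frac12\ln\mu_i$.** These have $m_i>\ln2$. For $\sigma\in\{\frac12,\frac14,\dots\}$, let $B$ be the class of these products with $\sigma\le m_i/\mu_i<2\sigma$.

We claim that $\sum_{i\in B}s_i\le8\sigma\lambda$. This is immediate for $\sigma=\frac12$. Otherwise, Lemma 7(b) at $t=4\sigma$ gives $\mathbb E\{X_i(t)\}\le x_ie^{-m_i}\le x_i/2$. Only $4\sigma\lambda$ customers are expected by that time, so $\sum_{i\in B}x_i\le8\sigma\lambda$, and the claim follows.

For $i\in B$, let $d_i=(1-\sigma/2)\mu_i$. Since $L_i\le(1-\sigma)\mu_i$, we have $d_i(1-\sigma/4)\ge L_i+\sigma\mu_i/4$. Markov's inequality applied to $(\sigma/4)^{\mathsf{Pois}(d_i)}$ gives

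$$
F_k(d_i)\le(4/\sigma)^ke^{-d_i(1-\sigma/4)}\le\delta_i\,e^{-\sigma\mu_i/8}\quad\text{for }0\le k\le\frac{\sigma\mu_i}{8\ln(4/\sigma)}.
$$

Also, $\sigma\mu_i>m_i/2>\frac12\ln2$, so $1-e^{-\sigma\mu_i/8}>1/25$. By (2),

$$
G_i(d_i)\ge\frac{(p_i-c_i)\,\sigma\mu_i}{200\ln(4/\sigma)}.
$$

We apply Lemma 7(a), and then Lemma 6 with parameter $\sigma/2$ and $z_i=\mathbf 1(i\in B)\,s_i/\mu_i$, to get

$$
\sum_{i\in B}\Pi_i\le\frac{200\ln(4/\sigma)}{\sigma}\sum_{i\in B}\frac{s_i}{\mu_i}\,G_i(d_i)\le6600\,\frac{\ln(4/\sigma)}{\sigma}\,Z^F.
$$

Suppose that a class with $\sigma\le\frac14$ contains a product $i$. Then $m_i<\mu_i/2$, so $4\le\mu_i<2L$. Since $(\ln a)/a$ decreases for $a\ge4$,

$$
2\sigma>\frac{\ln\mu_i}{2\mu_i}\ge\frac{\ln(2L)}{4L}.
$$

Thus $1/\sigma<8L/\ln(2L)$ and $\ln(4/\sigma)\le\ln(32L)\le3\ln(2L)$, which give $\ln(4/\sigma)/\sigma\le24L$. The quantity $\ln(4/\sigma)/\sigma$ at least doubles when $\sigma$ is halved, and it is less than five at $\sigma=\frac12$. All classes together therefore earn at most $6600\,(5+48L)\,Z^F$.

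**Products with $\mu_i\ge4$ and $m_i\le\frac12\ln\mu_i$.** These have $x_i=1$ and $\mu_i\le2L_i\le2L$. For $\mu\in\{4,8,16,\dots\}$, let $B$ be the class of these products with $\mu\le\mu_i<2\mu$, and suppose that $K=|B|\ge1$.

Set $t_0=\ln(4\sqrt\mu)/\mu<1$. The function $\sqrt a\,e^{-at_0}$ decreases for $a\ge\mu$. By Lemma 7(b), each product in $B$ is thus unsold at time $t_0$ with probability at most $\sqrt\mu\,e^{-\mu t_0}=1/4$. Let $\mathcal E$ be the event that more than $K/2$ products in $B$ are sold by time $t_0$. Markov's inequality gives $\mathbb P\{\mathcal E\}\ge1/2$.

Let $\mathcal A_i$ be the event that clock $i$ is silent on $[0,t_0]$. These events are independent, and $\mathbb P\{\mathcal A_i\}\ge1/(16\mu)$ for $i\in B$. Their centered and normalized indicators are orthonormal, so Bessel's inequality yields

$$
\sum_{i\in B}\frac{\mathbb P\{\mathcal A_i\}}{1-\mathbb P\{\mathcal A_i\}}\big(\mathbb P\{\mathcal E\mid\mathcal A_i\}-\mathbb P\{\mathcal E\}\big)^2\le\operatorname{Var}(\mathbf 1(\mathcal E))\le\frac14.
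$$

Call $i\in B$ *exceptional* if $\mathbb P\{\mathcal E\mid\mathcal A_i\}<1/4$. Each exceptional product contributes at least $1/(256\mu)$ to the sum, so there are at most $64\mu$ of them. By Lemma 7(a), they earn at most $64\mu Z^F$ in total.

Now let $i\in B$ be any other product. Let $\mathbb E^i$ denote expectation in the system where clock $i$ never rings, and let $\Lambda_i=\int_0^1\lambda P_i(S(t))\,dt$ be computed in that system. On $[0,t_0]$, this system has the law of the original one given $\mathcal A_i$. The expected number of its customers who choose products other than $i$ is therefore at least $K/8$. This expected number equals $\mathbb E^i\{\int_0^1\sum_{j\in S(t)\setminus\{i\}}\lambda P_j(S(t))\,dt\}$, so (10) gives

$$
\mathbb E^i\{\Lambda_i\}\le\mu_i\Big(1-\frac{K}{8\lambda}\Big).
$$

Condition on the other clocks, their marks and the randomization of the policy. The two systems agree until the first retained ring of clock $i$. In the original system, product $i$ thus remains unsold with conditional probability $e^{-\Lambda_i}$. Since $\Pi_i>0$, Jensen's inequality gives

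$$
e^{-L_i}>\mathbb E^i\{e^{-\Lambda_i}\}\ge e^{-\mathbb E^i\{\Lambda_i\}}.
$$

It follows that $m_i/\mu_i>K/(8\lambda)$.

If any such product exists, then $\sigma=K/(16\lambda)$ is less than $\frac12$, and all such products satisfy $(1-\sigma)\mu_i\ge L_i+m_i/2$. By Lemma 7(c) and Lemma 6, they earn at most

$$
2\Big(1+\frac{4\mu K}{\sigma\lambda}\Big)Z^F=(2+128\mu)\,Z^F.
$$

The class therefore earns at most $193\mu Z^F$. Summing over the powers of two $\mu\le2L$ gives at most $772LZ^F$. Adding the bounds for the three kinds completes the proof. □

## 7 General Number of Customers

We now let the number of customers $N$ have any distribution on $\mathbb Z_+$ with a finite positive mean and an increasing failure rate. This means that $h_j=\mathbb P\{N=j\}/\mathbb P\{N\ge j\}$ is nondecreasing wherever it is defined. The class includes the deterministic, Poisson and geometric distributions.

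Let $H_i(w)$ be the optimal newsvendor profit of product $i$ when each customer demands it independently with probability $w$. In this section, $Z^F=\max_S\sum_iH_i(P_i(S))$, and the policies that define $Z^A$ may learn $N$ as soon as the stock is bought. The proof of the next theorem is in Appendix A.3.

**Theorem 8** *Suppose that $N$ has an increasing failure rate and all relative margins are at least $\delta$. Under every choice model,*

$$
Z^F\ge\frac{\delta}{8-4\delta}\,Z^A.
$$

*For every $\delta$, the infimum of $Z^F/Z^D$ over such instances is at most $\delta$, even for geometric $N$ and ranking based choice.*

Some condition on $N$ is needed. If $N$ is Poisson with probability $\rho$ and zero otherwise, then $Z^F$ and $Z^D$ equal their values in the Poisson model with unit revenues $\rho p_i$. For products with relative margin $\delta$, the margins in that model vanish as $\rho\downarrow1-\delta$. By Theorem 4, the ratio $Z^F/Z^D$ can then be arbitrarily small.

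## 8 Conclusion and Discussion

With Poisson arrivals, the worst-case cost of committing to one offer set and ignoring stockout substitution is determined by the smallest relative margin, through the function $\alpha$. The guarantee does not deteriorate with the number of products or the spread of prices. For thin margins, the choice model matters: the optimal profit can exceed the static profit by a factor nearly proportional to $1/\delta$ with two logit segments, but only by a logarithmic factor with one.

Three questions remain open. We have found the worst case for time shared sets asymptotically as $\delta\to0$, but not exactly for each $\delta$. We have not found the best constants in Theorems 5 and 8. Finally, we do not know whether the Markov chain choice model admits a guarantee like that of Theorem 5.

## References

Adelman, D. (2007), 'Dynamic bid prices in revenue management', *Operations Research* **55**(4), 647–661.

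Aouad, A., Levi, R. and Segev, D. (2018), 'Greedy-like algorithms for dynamic assortment planning under multinomial logit preferences', *Operations Research* **66**(5), 1321–1345.

Ehsani, S., Hajiaghayi, M., Kesselheim, T. and Singla, S. (2018), Prophet secretary for combinatorial auctions and matroids, *in* 'Proceedings of the ACM-SIAM Symposium on Discrete Algorithms'.

Feldman, J., Huang, Y. and Zhang, H. (2026), Inventory and assortment optimization under general choice: A unified approximation framework, arXiv:2611.05708.

Gaur, V. and Honhon, D. (2006), 'Assortment planning and inventory decisions under a locational choice model', *Management Science* **52**(10), 1528–1543.

Kunnumkal, S. and Martínez-de-Albéniz, V. (2019), 'Tractable approximations for assortment planning with product costs', *Operations Research* **67**(2), 436–452.

Kurtz, T. G. (1970), 'Solutions of ordinary differential equations as limits of pure jump Markov processes', *Journal of Applied Probability* **7**(1), 49–58.

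Lewis, T. and Thompson, J. W. (1981), 'Dispersive distributions, and the connection between dispersivity and strong unimodality', *Journal of Applied Probability* **18**(1), 76–90.

Liang, A., Jasin, S. and Uichanco, J. (2021), Assortment and inventory planning under dynamic substitution with MNL model: An LP approach and an asymptotically optimal policy, Working paper, University of Michigan.

Ma, W., Simchi-Levi, D. and Zhao, J. (2021), 'Dynamic pricing (and assortment) under a static calendar', *Management Science* **67**(4), 2292–2313.

Mahajan, S. and van Ryzin, G. (2001), 'Stocking retail assortments under dynamic consumer substitution', *Operations Research* **49**(3), 334–351.

Saunders, I. W. and Moran, P. A. P. (1978), 'On the quantiles of the gamma and F distributions', *Journal of Applied Probability* **15**(2), 426–432.

Sun, S., Udwani, R. and Shen, Z.-J. M. (2024), A unified algorithmic framework for dynamic assortment optimization under MNL choice, arXiv:2404.03604.

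Topaloglu, H. (2013), 'Joint stocking and product offer decisions under the multinomial logit model', *Production and Operations Management* **22**(5), 1182–1199.

van Ryzin, G. and Mahajan, S. (1999), 'On the relationship between inventory costs and variety benefits in retail assortments', *Management Science* **45**(11), 1496–1509.

Zhang, D. and Adelman, D. (2009), 'An approximate dynamic programming approach to network revenue management with customer choice', *Transportation Science* **43**(3), 381–394.

Zhang, D. and Cooper, W. L. (2005), 'Revenue management for parallel flights with customer choice behavior', *Operations Research* **53**(3), 415–431.

Zhang, J., Ma, W. and Topaloglu, H. (2025), 'Technical note: Leveraging the degree of dynamic substitution in assortment and inventory planning', *Operations Research*, doi:10.1287/opre.2023.0181.

## A Appendix: Omitted Proofs

### A.1 Proof of Proposition 2

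The function $(1+u)\ln(1+u)/u$ has derivative $(u-\ln(1+u))/u^2>0$, and $u$ decreases in $\delta$. Hence $\theta$ is increasing.

For the inequalities, we drop the product index and take $p=1$. Let $\pi_k(d)=e^{-d}d^k/k!$, so that $F_k'=-\pi_k$, and let $u_k$ solve $F_k(u_k)=\delta$. The sequence $u_k$ increases to infinity, with $u_0=L$ and $u_1=u$. By (2), $G$ vanishes on $[0,u_0]$. On $(u_{k-1},u_k)$, it has derivative $\sum_{j<k}\pi_j=F_{k-1}$, which decreases from $\delta$ to

$$
a_k=F_{k-1}(u_k)=\delta-\pi_k(u_k).
$$

This proves the upper bound and shows that $G$ is concave on each interval $[u_{k-1},u_k]$.

We claim that $a_k\ge a_1$. Let $f$ and $\bar F$ be the density and survival function of a gamma variable with shape two. For $s\ge0$, these are $f(s)=\pi_1(s)$ and $\bar F(s)=F_1(s)$. Define $I$ on $(0,1]$ by $I(\bar F(s))=f(s)$, which holds for all real $s$ with $I(1)=0$. For $s>0$, we have $I'(\bar F(s))=1-1/s$. Since $\bar F$ decreases, $I$ is concave. Let $Y$ be gamma with shape $k-1$, where $k\ge2$. As $\pi_k$ and $F_k$ are the density and survival function for shape $k+1$, convolution and Jensen's inequality give

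$$
\pi_k(u_k)=\mathbb E\{I(\bar F(u_k-Y))\}\le I(F_k(u_k))=I(\delta)=\pi_1(u_1).
$$

This proves the claim.

The function $F_{k-1}$ is log-concave, being the survival function of a gamma variable with shape $k\ge1$. Averaging it over $[u_{k-1},u_k]$, we get

$$
\frac{G(u_k)-G(u_{k-1})}{u_k-u_{k-1}}\ge\int_0^1\delta^{1-s}a_k^s\,ds\ge\int_0^1\delta^{1-s}a_1^s\,ds=\delta\,\theta(\delta),
$$

where the last equality uses $a_1=e^{-u}=\delta/(1+u)$. Both inequalities are equalities for $k=1$. Thus $G(d)\ge\delta\,\theta(\delta)(d-L)$ at every $d=u_k$, with equality at $d=u$. Concavity on each interval extends the inequality to all $d\ge L$. □

### A.2 Proof of the Second Claim in Theorem 5

Fix $\eta>0$ and let $\nu=\eta/(1-\delta e^{-\eta})$. Take $n=\lfloor\nu V\rfloor$ products with $p_i=v_i=1$ and $c_i=1-\delta$. Let $v_0=V$ and $\lambda=V(L+2\eta)$.

For any durations $y$, let $r=\lambda\sum_Sy(S)/(V+|S|)$. Each product has mean demand at most $r$, and the total mean demand is $\lambda-Vr$. For $d\le r$, Proposition 2 gives $G_i(d)\le\delta\,[r-L]^+d/L$. The profit is therefore at most $\delta V[r-L]^+(L+2\eta-r)/L$, and maximizing over $r$ gives

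$$
Z^T\le\delta V\eta^2/L.
$$

Now stock one unit of each product and display whatever is in stock. The total stock $X(t)$ is a pure death process with rate $V\phi(X(t)/V)$, where $\phi(\xi)=(L+2\eta)\,\xi/(1+\xi)$ is bounded and Lipschitz on $[0,\infty)$. By the law of large numbers of Kurtz (1970), $X(1)/V$ converges in probability to $\xi(1)$ as $V\to\infty$, where $\xi'=-\phi(\xi)$ and $\xi(0)=\nu$. Integrating this equation gives

$$
\ln(\nu/\xi(1))+\nu-\xi(1)=L+2\eta,
$$

whose unique solution is $\xi(1)=\nu\delta e^{-\eta}$. The expected profit is $\delta n-\mathbb E\{X(1)\}$, so bounded convergence gives $\liminf_V Z^D/V\ge\nu\delta(1-e^{-\eta})$. Consequently,

$$
\limsup_{V\to\infty}\frac{Z^T}{Z^D}\le\frac{\eta\,(1-\delta e^{-\eta})}{L\,(1-e^{-\eta})}.
$$

The right side tends to $(1-\delta)/L$ as $\eta\downarrow0$. □

### A.3 Proof of Theorem 8

For $w\in[0,1]$, define the nonincreasing functions

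$$
q(w)=\mathbb E\{(1-w)^N\},\qquad A(w)=\sum_{j\ge0}\mathbb P\{N>j\}(1-w)^j.
$$

They satisfy $1-q(w)=wA(w)$. The ratio $q/(q+A)$ is the average of the failure rates $h_j$ under weights proportional to $\mathbb P\{N\ge j\}(1-w)^j$. Its derivative with respect to $\ln(1-w)$ is the covariance of $j$ and $h_j$ under these weights, which is nonnegative. Hence $A/q$ is nondecreasing on $[0,1)$.

A product with $\delta_i\le\mathbb P\{N=0\}$ has $\Pi_i\le0$ under every policy. We omit these products from the sums below, and there is nothing to prove if none remain. Each remaining product has a break-even probability $\ell_i\in(0,1)$ with $q(\ell_i)=\delta_i$.

**A bound on the newsvendor profit.** Let $\psi=1/(qA)$. We claim that

$$
p_i\,[w-\ell_i]^+\le4\,\psi(\ell_i)\,H_i(w)\quad\text{for }w\in[0,1]. \tag{12}
$$

Write $w=r\ell_i$, where we may assume that $r>1$. Since $A/q$ is nondecreasing, $(1-q(w))/q(w)\ge r(1-\delta_i)/\delta_i$ for $w<1$. Thus $q(w)\le\delta_i/(\delta_i+r(1-\delta_i))$, and this extends to $w=1$ by continuity. Stocking one unit shows that

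$$
H_i(r\ell_i)\ge p_i(\delta_i-q(r\ell_i))\ge p_i\,\delta_i(1-\delta_i)\,\frac{r-1}{r}. \tag{13}
$$

The last bound also holds at $r=1$.

For any integer $k\ge1$, we have $H_i(w)\ge kH_i(w/k)$. Indeed, we can split the demand at random into $k$ streams, and pooling the stocks of these streams cannot reduce sales. Choose $k$ with $|k-r/2|\le1/2$, so that $1\le k\le r$ and $k(r-k)\ge(r^2-1)/4$. Applying (13) at $r/k$ gives

$$
H_i(w)\ge p_i\,\delta_i(1-\delta_i)\,\frac{k(r-k)}{r}\ge p_i\,\delta_i(1-\delta_i)\,\frac{r-1}{4}.
$$

This is (12), because $\delta_i(1-\delta_i)/\ell_i=1/\psi(\ell_i)$.

**The guarantee.** Let $\bar\ell=\max_i\ell_i$, so that $q(\bar\ell)\ge\delta$, and define

$$
\beta_j=\psi(0)+\int_0^{\bar\ell}(1-w)^j\,\psi'(w)\,dw.
$$

Since $\psi$ is nondecreasing, $(1-\ell_i)^j\psi(\ell_i)\le\beta_j$ for all $i$ and $j$. Lemma 1 and (12) give

$$
\sum_i\Pi_i\le4\,\mathbb E\Big\{\sum_{k=1}^N\beta_{N-k}\sum_iH_i(P_i(S_k))\Big\}\le4Z^F\sum_{j\ge0}\mathbb P\{N>j\}\,\beta_j.
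$$

The monotonicity of $A/q$ means that $-A'/A\le-q'/q$. Therefore

$$
\sum_{j\ge0}\mathbb P\{N>j\}\,\beta_j=1+\int_0^{\bar\ell}\frac1q\Big(-\frac{q'}q-\frac{A'}A\Big)dw\le1+2\Big(\frac1{q(\bar\ell)}-1\Big)\le\frac{2-\delta}{\delta}.
$$

This proves the first claim.

**The upper bound.** Take $p_i=1$ and $c_i=1-\delta$. Let $a=(1-\delta)/\delta$ and $\lambda=na+R$, where $R>0$. Let $N$ be Poisson with mean $\lambda\Theta$, where $\Theta$ is a standard exponential variable. Then $N$ is geometric with mean $\lambda$. We use the choice model (9) with $a$ in place of $L$.

A product with mean demand $d$ has geometric demand, which is zero with probability $1/(1+d)$. It breaks even at $d=a$. Fix $R$ small enough that a second unit is unprofitable at $d=a+R$. Then

$$
Z^F=\delta-\frac1{1+a+R}\le\delta^2R.
$$

Stock one unit of each product and display whatever is in stock. Let $\mathcal O$ be the event that everything sells. Lemma 1 with $\ell=a/\lambda$ and $A(\ell)=\delta\lambda$ gives

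$$
Z^D\ge\frac R\lambda\,\mathbb E\Big\{\sum_{k=1}^N(1-\ell)^{N-k}\,\mathbf 1(S_k\ne\varnothing)\Big\}\ge\delta R-\frac R\lambda\,\mathbb E\{N\,\mathbf 1(\mathcal O)\}.
$$

Given $\Theta$, the number of products with no loyal customer is binomial with parameters $n$ and $e^{-a\Theta}$, while the number of flexible customers is Poisson with mean $R\Theta$. Hence $\mathbb P\{\mathcal O\}\to0$ as $n\to\infty$. Since $\mathbb E\{N^2\}=2\lambda^2+\lambda$, the Cauchy–Schwarz inequality shows that the last term vanishes in the limit. Thus $\limsup_nZ^F/Z^D\le\delta$. □
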